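\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\begin{document}
\allowdisplaybreaks
\title[Certifying an expected value]{Certifying the expected value of a function on the discrete cube with nonnegative Fourier coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Suppose that $f:\{-1,1\}^{n}\to\mathbb{R}$ has nonnegative Fourier coefficients and is known to change by at most $c/n$ when one sign is flipped. Boedihardjo showed that $O(np^{2})$ values of $f$ give an interval that always contains $\E f$ and has length at most $c/p$ with probability $0.9$. For $n,p\geq2$, we reduce the number of values to $O(p\log p\log n)$. We also show that $O_{\varepsilon}((p\log n)^{1+\varepsilon})$ adaptively chosen values suffice without any randomness, and that $\Omega(p\log n)$ values are necessary when $10^{5}\leq p\leq2^{\sqrt{n}}$. These bounds count evaluations only. A polynomial time version of the randomized method uses $p(\log 2n)^{O(1)}$ values.
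\end{abstract}
\maketitle

Let $n\geq2$. A function $f:\{-1,1\}^{n}\to\mathbb{R}$ has a Fourier expansion
\[f=\sum_{S\subset\{1,\ldots,n\}}a_{S}\chi_{S},\qquad\chi_{S}(x)=\prod_{r\in S}x_{r},\]
and its expected value under the uniform distribution is $\E f=a_{\emptyset}$. Random sampling gives a confidence interval for $\E f$, which may miss. We ask how many values of $f$ are needed for a short interval that cannot miss. A \emph{certifying algorithm} for a class $\mathcal{F}$ reads exact values of $f$, at points that may be chosen randomly and adaptively, and returns an interval that contains $\E f$ for every $f\in\mathcal{F}$ and every outcome of the random choices.

Let $\PP$ be the class of functions with $a_{S}\geq0$ for all $S$. Write $x^{B}$ for the point $x$ with the signs in $B$ flipped, and let $\one=(1,\ldots,1)$. For $f\in\PP$ and $\alpha\geq0$, put
\[I_{\alpha}(f)=\sum_{S\neq\emptyset}|S|^{\alpha}a_{S},\qquad g(x)=\frac{1}{2}\sum_{r=1}^{n}\bigl(f(x)-f(x^{\{r\}})\bigr)=\sum_{S}|S|a_{S}\chi_{S}(x).\]
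Then $I_{0}(f)=f(\one)-\E f$ and $I_{1}(f)=g(\one)$. For $f\in\PP$, the condition
\begin{equation}\label{lip}
|f(x)-f(x^{\{r\}})|\leq\frac{c}{n}\quad\text{for all $x$ and $r$}
\end{equation}
holds exactly when $\sum_{S\ni r}a_{S}\leq c/(2n)$ for all $r$. It implies $I_{1}(f)\leq c/2$.

Boedihardjo \cite[Theorem 1]{B} averages $f$ and $g$ over the $p^{2}$ coordinatewise products of pairs from $p$ random points. This gives a certifying algorithm for $\PP$ that uses $(n+1)p^{2}$ values and returns an interval of expected length $I_{1}(f)/p$. Small-bias sets \cite{NN} give error $I_{0}(f)/p$ deterministically with $O(np^{2})$ points, or with $np^{2+o(1)}$ explicit points \cite{T}. Hoeffding's inequality and a union bound give $O(p^{2}\log n)$ fixed points with error $I_{1}(f)/p$; see \cite{DGS} for related results on the torus. All of these bounds are quadratic in $p$, and for points fixed in advance this is unavoidable when $n\geq p^{2}$ (Remark \ref{fixed}). Computable error bounds under other hypotheses are known for completely monotone integrands \cite{GKOP} and for integrands whose Walsh coefficients decay regularly \cite{HJ}; see the survey \cite{O}.

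We show that an interval of expected length $I_{1}(f)/p$ can be obtained from
\[O(n+p\log p\log n)\]
values, for every $f\in\PP$ and $p\geq2$. The term $n$ is the cost of computing $I_{1}(f)$. It disappears if a known upper bound, such as $c/2$, is used in place of $I_{1}(f)$ (Theorem \ref{main} and Remark \ref{cost}). Adaptivity can replace randomness at a slightly higher cost (Theorem \ref{det}). In the other direction, if $10^{5}\leq p\leq2^{\sqrt{n}}$, then under (\ref{lip}) every certifying algorithm needs $\Omega(p\log n)$ values in the worst case for an interval of length $c/p$ (Theorem \ref{low}). A factor $\log p$ separates the two bounds, and we do not know whether it can be removed. For the classes defined by $I_{\alpha}(f)\leq1$ with $\alpha>0$ and $\alpha\neq1$, we obtain the exact order when the error is small and $n$ is at least a fixed power of its reciprocal (Theorem \ref{mom}).

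Averaging over a random subgroup of the cube is a familiar device, used for digital nets and in \cite{GL}, and nested nets are used for error estimation in \cite{HJ}. Counting the blocks that meet a set in an odd number of points comes from low-density parity-check codes \cite{SS}. Our method pairs a decreasing sequence of subgroups with a sequence of finer and finer partitions of the coordinates, so that the expected error bound telescopes.

We write $[n]=\{1,\ldots,n\}$ and multiply points of the cube coordinatewise. The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm. Given points $X^{(1)},X^{(2)},\ldots$ and a function $\phi$ on the cube, let
\[A_{t}\phi=\frac{1}{2^{t}}\sum_{T\subset[t]}\phi\Bigl(\prod_{i\in T}X^{(i)}\Bigr).\]
A \emph{partition system of size $D$} consists of partitions $\Pi_{d,j}$ of $[n]$, for $d\in[D]$ and $j\geq0$, such that $\Pi_{d,j}$ has at most $2^{j}$ blocks and $\Pi_{d,j+1}$ refines $\Pi_{d,j}$. Define
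\begin{align*}
\ell_{j}(S)&=\frac{1}{D}\sum_{d=1}^{D}\#\{B\in\Pi_{d,j}:|B\cap S|\text{ is odd}\},\\
g_{j}(x)&=\frac{1}{2D}\sum_{d=1}^{D}\sum_{B\in\Pi_{d,j}}\bigl(f(x)-f(x^{B})\bigr),
\end{align*}
with $\ell_{-1}=0$ and $g_{-1}=0$. The system is \emph{$\kappa$-separating}, where $\kappa>0$, if for every nonempty $S\subset[n]$ there is $j\geq0$ with $\ell_{j}(S)\geq\kappa2^{j}$. This property does not involve $f$. We can now state our main theorem.

\begin{theorem}\label{main}
\begin{enumerate}[(i)]
\item Fix a $\kappa$-separating partition system of size $D$. Let $f\in\PP$, let $L\geq I_{1}(f)$, and let $p=2^{m}$ with $m\in\mathbb{N}$. For all $X^{(1)},\ldots,X^{(m)}\in\{-1,1\}^{n}$,
\[0\leq A_{m}f-\E f\leq R:=\frac{1}{\kappa}\Bigl(\frac{L}{p}+\sum_{j=0}^{m-1}2^{-j}A_{m-j}(g_{j}-g_{j-1})\Bigr).\]
The numbers $A_{m}f$ and $R$ can be computed from $L$ and at most
\[p\bigl(1+D\min\{m,\log_{2}n+3\}\bigr)\]
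values of $f$. If the $X^{(i)}$ are independent and uniform, then $\E R\leq2L/(\kappa p)$.
\item There is a $\frac14$-separating system of size $D=\lceil250\log2n\rceil$.
\item A $\kappa$-separating system with $D,\kappa^{-1}\leq(\log2n)^{C}$ can be constructed deterministically in time polynomial in $n$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{cost}
Suppose that $f\in\PP$ satisfies (\ref{lip}) with a known $c$. Take $L=c/2$ and the system in (ii). By Markov's inequality, the interval $[A_{m}f-R,A_{m}f]$ has length at most $40c/p$ with probability at least $0.9$. Thus length $\delta\leq c/2$ costs
\[O\Bigl(\frac{c}{\delta}\log\frac{c}{\delta}\log n\Bigr)\]
values, compared with $O(nc^{2}/\delta^{2})$ in \cite{B}. With the system in (iii), it costs at most $(c/\delta)(\log2n)^{C}$ values, and the number of other operations is polynomial in $n$ and $c/\delta$.

If no bound on $I_{1}(f)$ is known, one computes $L=g(\one)$ from $n+1$ further values. A cost of this order is necessary. Given fewer than $n$ points, linear algebra over $\mathbb{F}_{2}$ yields $S\neq\emptyset$ with $\chi_{S}=1$ at all of them. Then $f+a_{\emptyset}(\chi_{S}-1)$ lies in $\PP$, agrees with $f$ at these points, and has expected value $0$.
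\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
(i) We have
\begin{equation}\label{prod}
A_{t}\chi_{S}=\prod_{i=1}^{t}\frac{1+\chi_{S}(X^{(i)})}{2}\in\{0,1\}.
\end{equation}
This is nonincreasing in $t$. If $S\neq\emptyset$ and the $X^{(i)}$ are independent and uniform, its expectation is $2^{-t}$.

The quantity $\frac12(\chi_{S}(x)-\chi_{S}(x^{B}))$ equals $\chi_{S}(x)$ if $|B\cap S|$ is odd, and $0$ otherwise. So $g_{j}=\sum_{S}\ell_{j}(S)a_{S}\chi_{S}$. When a block with odd intersection is split, at least one piece has odd intersection. Hence
\begin{equation}\label{mono}
0\leq\ell_{j-1}(S)\leq\ell_{j}(S)\leq\min\{2^{j},|S|\}.
\end{equation}

For later use we prove a more general inequality: for all integers $t\geq0$ and $t_{0},\ldots,t_{m-1}\in[0,t]$,
\begin{equation}\label{gen}
0\leq A_{t}f-\E f\leq\frac{1}{\kappa}\sum_{j=0}^{m-1}2^{-j}A_{t_{j}}(g_{j}-g_{j-1})+\sum_{|S|\geq\kappa2^{m}}a_{S}.
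\end{equation}
Since $A_{t}f-\E f=\sum_{S\neq\emptyset}a_{S}A_{t}\chi_{S}$, the first inequality is clear. For the second, we compare the coefficients of each $a_{S}$. Those on the right are nonnegative by (\ref{prod}) and (\ref{mono}), so we need only consider $S$ with $A_{t}\chi_{S}=1$ and $0<|S|<\kappa2^{m}$. Then $A_{t_{j}}\chi_{S}=1$ for all $j$. Choose $i$ with $\ell_{i}(S)\geq\kappa2^{i}$. As $\ell_{i}(S)\leq|S|$, we have $i<m$, and so
\[\sum_{j=0}^{m-1}2^{-j}\bigl(\ell_{j}(S)-\ell_{j-1}(S)\bigr)\geq2^{-i}\sum_{j=0}^{i}\bigl(\ell_{j}(S)-\ell_{j-1}(S)\bigr)\geq\kappa.\]
This proves (\ref{gen}).

Take $t=m$ and $t_{j}=m-j$. The last sum in (\ref{gen}) is at most $L/(\kappa p)$, which gives $A_{m}f-\E f\leq R$. For independent uniform points,
\begin{align*}
\E\sum_{j=0}^{m-1}2^{-j}A_{m-j}(g_{j}-g_{j-1})&=\frac{1}{p}\sum_{S\neq\emptyset}a_{S}\sum_{j=0}^{m-1}\bigl(\ell_{j}(S)-\ell_{j-1}(S)\bigr)\\
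&=\frac{1}{p}\sum_{S\neq\emptyset}a_{S}\ell_{m-1}(S)\leq\frac{L}{p}.
\end{align*}
Thus $\E R\leq2L/(\kappa p)$.

The average $A_{m}f$ uses $p$ values. The average $A_{m-j}g_{j}$ uses at most $2^{m-j}D\min\{2^{j},n\}$ further values, and these also determine $A_{m-j-1}g_{j}$. The count follows from $\sum_{j<m}\min\{1,n2^{-j}\}\leq\min\{m,\log_{2}n+3\}$.

(ii) For each $d\in[D]$, label the elements of $[n]$ by uniform binary strings of length $\lfloor\log_{2}n\rfloor$, with all $Dn$ labels independent. Let $\Pi_{d,j}$ group the elements by the first $j$ digits of their labels, or by the whole label if $j$ exceeds its length.

If $|S|=1$, then $\ell_{0}(S)=1$. If $s=|S|\geq2$, choose $j\geq1$ with $2^{j}\leq s<2^{j+1}$. For each $d$, a given prefix of length $j$ occurs an odd number of times in $S$ with probability
\[\tfrac12\bigl(1-(1-2^{1-j})^{s}\bigr)\geq\tfrac12(1-e^{-2})>0.43.\]
So $\E\ell_{j}(S)-2^{j}/4\geq0.09s$. The variable $\ell_{j}(S)$ depends on $Ds$ labels, and changing one of them changes it by at most $2/D$. By the bounded differences inequality \cite{M},
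\[\mathbb{P}\bigl(\ell_{j}(S)<2^{j}/4\bigr)\leq\exp\bigl(-(0.09)^{2}Ds/2\bigr)\leq(2n)^{-s}.\]
Since $\sum_{S\neq\emptyset}(2n)^{-|S|}\leq e^{1/2}-1<2/3$, the system is $\frac14$-separating with probability greater than $1/3$.

(iii) We use dispersers, as in Indyk's construction of selectors \cite{I}. The disperser of Ta-Shma, Umans and Zuckerman \cite{TUZ} gives the following. For every power of two $k\leq n$, one can construct in time polynomial in $n$ a map $\Gamma:[n]\times[b]\to[w]$, with $b\leq(\log2n)^{C}$ and $w\geq k/(\log2n)^{C}$, such that $|\Gamma(S\times[b])|\geq w/2$ whenever $|S|\geq k$.

Put $u=\lceil8kb/w\rceil$. For each $k$, each $y\in[b]$, and each $q$ among the first $2u\lceil\log_{2}n\rceil$ primes, label $r\in[n]$ by the pair $(\Gamma(r,y),r\bmod q)$, encoded as a binary string of length $j=\lceil\log_{2}wq\rceil$. Each triple $(k,y,q)$ defines a sequence of partitions by prefixes, as in (ii). The numbers $u$ and $q$, and the number $D$ of triples, are bounded by a fixed power of $\log2n$.

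Let $k\leq|S|<2k$. For some $y$, the map $\Gamma(\cdot,y)$ splits $S$ into at least $w/(2b)$ nonempty fibers. At least half of these have at most $u$ elements. Fix one element in each such small fiber. The product of its differences from the other elements of the fiber has at most $u\log_{2}n$ prime divisors. So, for at least half of our primes $q$, no other element of the fiber is congruent to it modulo $q$. It follows that for some $q$, at least $w/(8b)$ labels occur exactly once in $S$. For the corresponding $j$,
\[\ell_{j}(S)\geq\frac{w}{8bD}\geq\frac{2^{j}}{16bqD}.\qedhere\]
\end{proof}

\begin{example}\label{ex}
Let $\Delta$ be the Laplacian of a graph on $n$ vertices, with $-\Delta$ positive semidefinite, and let $\lambda,\gamma>0$. By \cite[Example 1]{B}, the function
\[f(x)=\frac{1}{n}\mathrm{Tr}\bigl[((\lambda+\gamma)\Id-\lambda\,\mathrm{diag}(x)-\Delta)^{-1}\bigr]\]
lies in $\PP$ and satisfies (\ref{lip}) with $c=2\lambda/\gamma^{2}$. Let $0<\delta\leq c/2$. The method of \cite{B} certifies $\E f$ to within $\delta$, with probability $0.9$, in $O(n^{4}c^{2}/\delta^{2})$ arithmetic operations. Once the partitions in (iii) have been constructed, Theorem \ref{main} needs at most $n^{3}(\log2n)^{C}c/\delta$.

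For this particular $f$ there is a shortcut that removes the logarithms. One inversion and $n$ rank one updates compute $g(x)$ in $O(n^{3})$ operations. By (\ref{prod}), we have $0\leq A_{m}f-\E f\leq A_{m}g$ and $\E A_{m}g=2^{-m}I_{1}(f)$. So $O(n^{3}c/\delta)$ operations suffice.
\end{example}

We next remove the randomness by choosing the points $X^{(i)}$ one at a time, in the spirit of component-by-component constructions \cite{SR}. Here the choices are guided by the values of $f$.

\begin{theorem}\label{det}
Let $p\geq2$. There are deterministic adaptive algorithms that, given any $f\in\PP$, choose points $X^{(1)},\ldots,X^{(m)}$ and compute $U=A_{m}f$ with the following guarantees.
\begin{enumerate}[(i)]
\item With $O(np)$ values of $f$, and a number of other operations polynomial in $n$ and $p$,
\[0\leq U-\E f\leq\frac{f(\one)-U}{p-1}\leq\frac{I_{0}(f)}{p-1}.\]
\item For every fixed $\varepsilon>0$, with $O_{\varepsilon}((p\log n)^{1+\varepsilon})$ values of $f$,
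\[0\leq U-\E f\leq\frac{I_{1}(f)}{p}.\]
No bound on the number of other operations is claimed in this case.
\end{enumerate}
\end{theorem}

\begin{remark}\label{fixed}
Adaptivity is known to help on some convex classes that are not symmetric \cite{N}, and here it is essential. Let $Q$ be a fixed set of $N$ points, where $1\leq N\leq n/2$. Let $P$ be the orthogonal projection of $\mathbb{R}^{n}$ onto $Q^{\perp}$. Then $\mathrm{Tr}\,P\geq n/2$ and $\sum_{i\neq j}P_{ij}^{2}\leq N$, so $\sum_{i\neq j}|P_{ij}|\leq n\sqrt{N}$. The function $\langle Px,x\rangle/(2n\sqrt{N})$ vanishes on $Q$. Separating its positive and negative Fourier coefficients gives two functions in $\PP$ with $I_{1}\leq1$ that agree on $Q$ and whose expected values differ by at least $1/(4\sqrt{N})$. Hence, to guarantee an interval of length $1/p$ on this class, a method with fixed points needs at least $\min\{n/2,p^{2}/16\}$ of them.
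\end{remark}

\begin{proof}[Proof of Theorem \ref{det}]
Put $f_{0}=f$ and
\begin{equation}\label{step}
f_{t+1}(x)=\tfrac12\bigl(f_{t}(x)+f_{t}(xX^{(t+1)})\bigr).
\end{equation}
Each step keeps some Fourier coefficients, including the constant one, and sets the others to zero. So $f_{t}\in\PP$ and $I_{0}(f_{t})=A_{t}f-\E f$. One value of $f_{t}$ costs $2^{t}$ values of $f$.

(i) By \cite{ABNNR}, for $0<\eta<1$ one can construct, in time polynomial in $n/\eta$, a list of $O(n/\eta^{3})$ points over which every $\chi_{S}$ with $S\neq\emptyset$ has average in $[-\eta,\eta]$. Let $m=\lceil\log_{2}p\rceil+8$ and $\eta_{t}=2^{-(m-t)/4}$ for $0\leq t<m$. Choose $X^{(t+1)}$ to minimize $f_{t}$ over such a list with $\eta=\eta_{t}$. The minimum is at most the average, so $f_{t}(X^{(t+1)})-\E f\leq\eta_{t}I_{0}(f_{t})$. Therefore
\[I_{0}(f_{t+1})\leq\frac{1+\eta_{t}}{2}I_{0}(f_{t}).\]
Since $\prod_{t}(1+\eta_{t})\leq\exp(1/(2^{1/4}-1))<2^{8}$, we get $0\leq U-\E f\leq(f(\one)-\E f)/p$. Rearranging gives the stated inequalities. The number of values used is $O(\sum_{t<m}2^{t}n2^{3(m-t)/4})=O(np)$.

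(ii) For $k\in\mathbb{N}$, $S\neq\emptyset$ and $F=\sum_{S}\widehat{F}(S)\chi_{S}\in\PP$, let
\[\omega_{k}(S)=1-(1-1/k)^{|S|},\qquad\Phi_{k}(F)=\sum_{S\neq\emptyset}\omega_{k}(S)\widehat{F}(S).\]
Then $\Phi_{1}=I_{0}$, and
\begin{equation}\label{omega}
\tfrac12\min\{1,|S|/k\}\leq\omega_{k}(S)\leq\min\{1,|S|/k\}.
\end{equation}
Let $q,r\in\mathbb{N}$, to be chosen later, and put
\[P=2^{qr},\qquad N_{K}=\lceil6\cdot2^{q}K\log4n\rceil,\qquad J=\lceil\log_{2}N_{P}\rceil.\]
Fix $k$ with $K=2^{q}k\leq P$. We show how to make $q$ steps of (\ref{step}) so that
\begin{equation}\label{phase}
\Phi_{k}(f_{t+q})\leq(6J+8)\Phi_{K}(f_{t}).
\end{equation}

We first record a sampling fact. Let $(Y_{S})_{S\neq\emptyset}$ be a random vector with $|Y_{S}|\leq2$, $|\E Y_{S}|\leq1$ and $\E Y_{S}^{2}\leq2|S|/k$. Let $N\geq N_{K}$. By Bernstein's inequality, the mean of $N$ independent copies of $Y_{S}$ differs from $\E Y_{S}$ by more than $|S|/K$ with probability at most
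\[2\exp\Bigl(-\frac{N|S|^{2}/K^{2}}{4|S|/k+2|S|/K}\Bigr)\leq2(4n)^{-|S|}.\]
These probabilities sum to at most $2(e^{1/4}-1)<1$. So there are $N$ outcomes whose mean is within $\min\{3,|S|/K\}\leq6\omega_{K}(S)$ of $\E Y_{S}$ for all $S\neq\emptyset$ at once. In both applications below, these outcomes can be found by a finite search that uses no values of $f$.

Let $F$ be the current function $f_{t}$, and let $G=\sum_{S\neq\emptyset}\omega_{k}(S)\widehat{F}(S)\chi_{S}$. First apply the sampling fact to $Y_{S}=\omega_{k}(S)\chi_{S}(x)$, with $x$ uniform on the cube. We obtain a list of $2^{J}$ points over which the average of $G$ is at most $6\Phi_{K}(F)$.

Next let $x$ be uniform on any given sublist, and let $z$ be an independent point whose coordinates are independent signs of mean $1-1/k$. The variables $Y_{S}=\chi_{S}(x)-\chi_{S}(xz)$ satisfy $\E Y_{S}=\omega_{k}(S)\E\chi_{S}(x)$ and $\E Y_{S}^{2}=2\omega_{k}(S)$. By the sampling fact, a mean of $N_{K}$ differences $F(x)-F(xz)$ estimates the average of $G$ over the sublist to within $6\Phi_{K}(F)$.

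Now split the list into halves, keep the half with the smaller estimate, and repeat. Each round increases the average of $G$ by at most $6\Phi_{K}(F)$. After $J$ rounds, which use at most $4JN_{K}$ values of $F$, one point $X$ remains, and $G(X)\leq6(J+1)\Phi_{K}(F)$. Taking $X^{(t+1)}=X$ gives
\[\Phi_{k}(f_{t+1})=\tfrac12\bigl(\Phi_{k}(f_{t})+G(X)\bigr)\leq\tfrac12\Phi_{k}(f_{t})+3(J+1)\Phi_{K}(f_{t}).\]
The quantity $\Phi_{K}(f_{t})$ does not increase with $t$, and $\Phi_{k}\leq2^{q+1}\Phi_{K}$ by (\ref{omega}). So $q$ such steps give (\ref{phase}).

Apply (\ref{phase}) with $K=P,P/2^{q},\ldots,2^{q}$ in turn. With $m=qr$, we obtain
\[U-\E f=\Phi_{1}(f_{m})\leq(6J+8)^{r}\Phi_{P}(f)\leq(6J+8)^{r}\frac{I_{1}(f)}{P}.\]
While a given $K$ is in use, a value of the current function costs at most $2^{q}P/K$ values of $f$. The total is therefore $O(qrJ4^{q}P\log4n)$.

Fix $r\geq6/\varepsilon$ and let $T=p\log4n$. Choose $q$ so that $pT^{1/r}\leq P<2^{r}pT^{1/r}$. Then $q,J=O_{r}(\log T)$ and $4^{q}\leq4T^{4/r}$. After multiplying $p$ by a constant depending on $r$, we may assume that $(6J+8)^{r}\leq T^{1/r}$. The error is then at most $I_{1}(f)/p$, and the number of values is $O_{r}(T^{1+6/r})$.
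\end{proof}

\begin{example}
For the function in Example \ref{ex}, Theorem \ref{det}(i) certifies $\E f$ to within $\delta$ deterministically, using $O(nc/\delta)$ matrix inversions.

Our upper bounds also cover the setting of \cite[Theorem 2]{B}. Let $\phi$ be a complex function whose Fourier coefficients are bounded in absolute value by those of some $f\in\PP$. By (\ref{prod}),
\[|A_{m}\phi-\E\phi|\leq A_{m}f-\E f.\]
So the error bounds for $f$ in Theorems \ref{main} and \ref{det} apply to $\phi$, at the extra cost of $2^{m}$ values of $\phi$.
\end{example}

We turn to lower bounds. They hold for one fixed function and for every run of the algorithm, however fortunate its choice of points.

\begin{theorem}\label{low}
Let $p\in\mathbb{N}$ and $k=\lceil\log_{2}32p\rceil$, and suppose that $n\geq2k$.
\begin{enumerate}[(i)]
\item Let $c>0$, and let $\mathcal{F}$ be the class of functions in $\PP$ satisfying (\ref{lip}). There is $f\in\mathcal{F}$ on which every certifying algorithm for $\mathcal{F}$ uses at least
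\[\frac{p}{2}\log_{2}\frac{n}{2k}-3\]
values whenever it returns an interval of length at most $c/(8000p)$.
\item For $\mathcal{F}=\{f\in\PP:I_{0}(f)\leq1\}$, the same holds with $np/4-3$ values and length $1/(400p)$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $10^{5}\leq c/\delta\leq2^{\sqrt{n}}$, then $p=\lfloor c/(8000\delta)\rfloor$ has $k\leq\sqrt{n}$, and (i) shows that length $\delta$ requires $\Omega((c/\delta)\log n)$ values. Part (ii) shows that the order $np$ in Theorem \ref{det}(i) is optimal for $C\leq p\leq2^{n/2}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{low}]
We begin with a rank estimate. Let $s\in\mathbb{N}$, and let $H$ be an $M\times M$ matrix with nonnegative entries such that
\[\tau(H):=\frac{1}{M}\sum_{i}H_{ii}+\frac{1}{M^{2}}\sum_{i,j}H_{ij}\leq\frac{1}{200s}.\]
We claim that
\begin{equation}\label{rank}
\mathrm{rank}(\Id-H)\geq\frac{s}{2}\log_{2}\frac{M}{32s}-1.
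\end{equation}
This is related to Alon's bound \cite{A} for perturbations of the identity that are small in every entry. Our perturbation has one sign and is small only on average. We use a volume comparison of the kind found in lower bounds for sparse recovery \cite{DIPW}.

We may assume that $M\geq32s$. Let $V$ be the column space of $\Id-H$, and let $\rho=\dim V$, which is positive since $H\neq\Id$. Writing $z_{i}^{\pm}$ for the positive and negative parts of $z_{i}$, put
\[\mathcal{K}=\Bigl\{z\in V:\sum_{i}z_{i}^{+}\leq s,\ \sum_{i}z_{i}^{-}\leq\frac{M}{40}\Bigr\}.\]
This is a compact convex neighborhood of $0$ in $V$. Choose $i_{1},\ldots,i_{s}$ independently and uniformly from $[M]$, and let $v$ be the sum of the corresponding $s$ columns of $\Id-H$. For $y\in V$, let $\mathcal{E}(y)$ be the event that $y\in2\mathcal{K}$ and that $y_{i_{l}}\geq1/4$ for at least $s/2$ values of $l$. A fixed $y\in2\mathcal{K}$ has at most $8s$ coordinates that are at least $1/4$, so
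\begin{equation}\label{rare}
\mathbb{P}(\mathcal{E}(y))\leq2^{s}(8s/M)^{s/2}=(32s/M)^{s/2}.
\end{equation}

On the other hand, $\sum_{i}v_{i}^{+}\leq s$ always, and $\E\sum_{i}v_{i}^{-}\leq sM\tau(H)\leq M/200$. So $\mathbb{P}(v\notin\mathcal{K})\leq1/5$. Also $v_{i_{l}}\geq1-\sum_{l'=1}^{s}H_{i_{l}i_{l'}}$, and the last sum has expectation at most $s\tau(H)\leq1/200$. So $\mathbb{P}(v_{i_{l}}<1/2)\leq1/100$. Now fix $z\in\mathcal{K}$. At most $M/10$ of its coordinates are less than $-1/4$, and hence $\mathbb{P}((z+v)_{i_{l}}<1/4)\leq0.11$ for each $l$. By Markov's inequality, this happens for more than $s/2$ values of $l$ with probability at most $0.22$. Thus $\mathcal{E}(z+v)$ has probability at least $1-0.2-0.22>1/2$. Integrating over $z$, and using Fubini's theorem, translation invariance and (\ref{rare}), we get
\[\frac{\mathrm{vol}\,\mathcal{K}}{2}\leq\E\int_{V}1_{\mathcal{E}(z+v)}\,dz=\int_{2\mathcal{K}}\mathbb{P}(\mathcal{E}(y))\,dy\leq2^{\rho}\Bigl(\frac{32s}{M}\Bigr)^{s/2}\mathrm{vol}\,\mathcal{K}.\]
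This proves (\ref{rank}).

Next let $S_{1},\ldots,S_{M}$ be distinct subsets of $[n]$. Call an array $\pi=(\pi_{ij})_{i\neq j}$ \emph{admissible} if it is nonnegative and all its row and column sums are at most $2/M$. For admissible $\pi$ and $t\in[0,3]$, define
\[f_{\pi,t}=3-t+\sum_{i\neq j}\pi_{ij}\chi_{S_{i}}\chi_{S_{j}},\qquad f_{*}=3+\frac{1}{M^{2}}\sum_{i\neq j}\chi_{S_{i}}\chi_{S_{j}}.\]
Then $f_{\pi,t}\in\PP$, $\E f_{\pi,t}=3-t$ and $I_{0}(f_{\pi,t})\leq2$, and $f_{*}$ is one of these functions. We prove the following statement.

\smallskip
\noindent$(*)$ \emph{Let $\sigma>0$, and suppose that $\mathcal{F}$ contains every $\sigma f_{\pi,t}$. If a certifying algorithm for $\mathcal{F}$, run on $\sigma f_{*}$, returns an interval of length at most $\sigma/(200s)$, then it has used at least $\frac{s}{2}\log_{2}\frac{M}{32s}-3$ values.}
\smallskip

Let $Q$ be the set of points evaluated in this run. If $f_{\pi,t}=f_{*}$ on $Q$, then the same random choices produce the same interval on the input $\sigma f_{\pi,t}$, and so $t\leq1/(200s)$. In particular, $Q\neq\emptyset$. Consider the linear program that maximizes $t\in\mathbb{R}$ over admissible $\pi$, subject to
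\[\sum_{i\neq j}(\pi_{ij}-M^{-2})\chi_{S_{i}}(x)\chi_{S_{j}}(x)=t\quad\text{for all }x\in Q.\]
Its value $t_{*}$ lies in $[0,3]$, and the constraints say that $f_{\pi,t}=f_{*}$ on $Q$. Hence $t_{*}\leq1/(200s)$.

By duality, there are real numbers $(w_{x})_{x\in Q}$ with sum $1$, and numbers $\lambda_{i},\mu_{i}\geq0$, such that the matrix $W_{ij}=\sum_{x\in Q}w_{x}\chi_{S_{i}}(x)\chi_{S_{j}}(x)$ satisfies
\[W_{ij}\leq\lambda_{i}+\mu_{j}\ \ (i\neq j),\qquad t_{*}=\frac{2}{M}\sum_{i}(\lambda_{i}+\mu_{i})-\frac{1}{M^{2}}\sum_{i\neq j}W_{ij}.\]
Let $H_{ij}=\Id_{ij}-W_{ij}+\lambda_{i}+\mu_{j}$. Since $W_{ii}=1$, the entries of $H$ are nonnegative and $\tau(H)=t_{*}$. Moreover, $\mathrm{rank}(\Id-H)\leq|Q|+2$. So $(*)$ follows from (\ref{rank}).

For (i), let the $S_{i}$ be all the $k$-element sets, and take $\sigma=c/(8k)$ and $s=\lceil p/k\rceil$. Each $r\in[n]$ lies in $Mk/n$ of the $S_{i}$. So the Fourier coefficients of $f_{\pi,t}$ at sets containing $r$ sum to at most $4k/n$, and $\sigma f_{\pi,t}$ satisfies (\ref{lip}). As $k\leq p+4$, we have $p\leq sk\leq p+k-1\leq5p$, and thus $\sigma/(200s)\geq c/(8000p)$. Finally, $M\geq(n/k)^{k}$ and $32s\leq2^{k}$, so $s\log_{2}\frac{M}{32s}\geq p\log_{2}\frac{n}{2k}$. Now apply $(*)$.

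For (ii), apply $(*)$ to all $2^{n}$ subsets of $[n]$, with $\sigma=1/2$ and $s=p$. In this case $\log_{2}\frac{M}{32s}\geq n-k\geq n/2$.
\end{proof}

The factor $\log p$ in Theorem \ref{main} appears because all levels $j$ receive the same budget of evaluations. When $I_{1}$ is replaced by $I_{\alpha}$ with $\alpha\neq1$, the budgets can be taken in geometric progression, and the upper and lower bounds meet.

\begin{theorem}\label{mom}
Let $\alpha>0$, $\alpha\neq1$, and $\beta=\max\{1,1/\alpha\}$. Let $N_{\alpha}(n,\delta)$ be the least $N$ for which some certifying algorithm for $\{f\in\PP:I_{\alpha}(f)\leq1\}$ uses at most $N$ values and, for each $f$ in this class, returns an interval of length at most $\delta$ with probability at least $0.9$. There are $\delta_{\alpha},c_{\alpha},C_{\alpha}>0$, depending only on $\alpha$, such that
\[c_{\alpha}\delta^{-\beta}\log n\leq N_{\alpha}(n,\delta)\leq C_{\alpha}\delta^{-\beta}\log n\]
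whenever $0<\delta\leq\delta_{\alpha}$ and $n\geq\delta^{-2\beta}$. The upper bound does not need the last condition.
\end{theorem}

\begin{proof}
For the upper bound, we use (\ref{gen}) with independent uniform $X^{(i)}$ and a system from Theorem \ref{main}(ii). We replace the last sum in (\ref{gen}) by its upper bound $(2^{m}/4)^{-\alpha}$. This gives a certifying algorithm that uses $O(2^{t}+D\sum_{j<m}2^{j+t_{j}})$ values. Its interval has expected length
\begin{equation}\label{len}
4^{\alpha}2^{-\alpha m}+4\sum_{S\neq\emptyset}a_{S}\sum_{j<m}2^{-j-t_{j}}\bigl(\ell_{j}(S)-\ell_{j-1}(S)\bigr).
\end{equation}

If $\alpha<1$, take $t_{j}=\lceil\alpha(m-j)\rceil$ and $t=t_{0}$. The number of values is $O_{\alpha}(D2^{m})$. By (\ref{mono}), the inner sum in (\ref{len}) is at most
\[2^{-\alpha m}\sum_{j\geq0}2^{-(1-\alpha)j}\min\{2^{j},|S|\}=O_{\alpha}(2^{-\alpha m}|S|^{\alpha}).\]
So the expected length is $O_{\alpha}(2^{-\alpha m})$.

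If $\alpha>1$, we may assume that $\alpha\leq2$, since the classes decrease as $\alpha$ grows. Let $\theta=(\alpha-1)/2$, $t=m$ and $t_{j}=\max\{0,m-j-\lfloor\theta j\rfloor\}$. The number of values is again $O_{\alpha}(D2^{m})$. This time, draw the partition system at random as in the proof of Theorem \ref{main}(ii), conditioned on being $\frac14$-separating. The difference $|S|-\ell_{j}(S)$ is at most the number of ordered pairs of distinct elements of $S$ that share a block of $\Pi_{d,j}$, averaged over $d$. If we use labels of length $\max\{m,\lfloor\log_{2}n\rfloor\}$, which does not affect that proof, then for $j<m$ this number has expectation at most $|S|^{2}2^{-j}$ before conditioning. Conditioning multiplies the bound by at most $3$. Hence, for $0\leq j<m$,
\[\E\bigl(\ell_{j}(S)-\ell_{j-1}(S)\bigr)\leq\min\{|S|,6|S|^{2}2^{-j}\}\leq6|S|^{\alpha}2^{-2\theta j}.\]
Since $2^{-j-t_{j}}\leq2^{-m+\theta j}$, the expectation of (\ref{len}) is $O_{\alpha}(2^{-m})$.

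In both cases, some $m$ with $2^{m}=O_{\alpha}(\delta^{-\beta})$ makes the expected length at most $\delta/10$. Markov's inequality gives the upper bound.

For the lower bound, we use $(*)$. If the $S_{i}$ are all the $k$-element sets, then $I_{\alpha}(\sigma f_{\pi,t})\leq2\sigma(2k)^{\alpha}$. When $\alpha>1$, take
\[k=1,\qquad\sigma=2^{-\alpha-1},\qquad s=\lfloor\sigma/(200\delta)\rfloor.\]
Then $32s\leq\sqrt{n}$, and so $N_{\alpha}(n,\delta)\geq\frac{s}{4}\log_{2}n-3$. When $\alpha<1$, take
\[k=\lfloor\tfrac12(400\delta)^{-1/\alpha}\rfloor,\qquad\sigma=200\delta,\qquad s=1.\]
Then $k\leq\sqrt{n}$ and $M\geq n^{k/2}$, and so $N_{\alpha}(n,\delta)\geq\frac{k}{4}\log_{2}n-6$. For small enough $\delta_{\alpha}$, both bounds have the required order.
\end{proof}

\end{document}
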